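# Bias-corrected Projected Estimation for Large-dimensional Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $T$ observations of size $p_1\times p_2$ from a matrix factor model, the projected estimator of Yu, He, Kong and Zhang recovers the row loadings with averaged squared error of order $(Tp_2)^{-1}+(p_1p_2)^{-2}+(Tp_1)^{-2}$. The second term is a bias that iteration cannot remove. We construct a corrected estimator with rate $(Tp_2)^{-1}+\rho^2$. Here $\rho$ is always $O\{(p_1p_2)^{-1}\}$, and it is much smaller when the error covariances decay. Neither the decay nor the location of the correlated entries has to be known. If each error is correlated with $O(p_1\sqrt{p_2})$ others, the estimator has the oracle rate and the oracle limiting distribution, with no relation imposed among $T$, $p_1$ and $p_2$. When $p_2$ is at most polynomial in $p_1$, the rate is minimax optimal, logarithmic factor included, over $\ell_q$ classes of error covariances for every $q\in[0,1]$.

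**Keywords:** Matrix factor model; Bias correction; Cross-sectional dependence; Minimax rate.

## 1 Introduction

Approximate factor models describe a large panel by a few common factors and weakly correlated errors; see Chamberlain and Rothschild (1983) and Bai (2003). Wang et al. (2019) introduced a version for matrix observations, with separate row and column loadings. Chen and Fan (2023) estimated these loadings by principal components. Yu et al. (2022) first projected the data onto an estimated column space. With $N=p_1p_2$, their Theorem 3.1 and Corollary 3.1 bound the averaged squared error of the row loadings by

$$O_p\Big(\frac1{Tp_2}+\frac1{N^2}+\frac1{T^2p_1^2}\Big).\tag{1.1}$$

The first term is the error of an oracle that knows the factors and the column loadings. Their central limit theorem needs it to dominate, which means $p_2/p_1^2\ll T\ll p_1^2p_2$.

The method has been extended to tensors (Barigozzi et al., 2022) and to change points (Cen and Cho, 2026). The term $N^{-2}$ persists in the latter paper, and in the analysis of the fully iterated projection by Chen et al. (2026, Theorem 2). Known ways around it use more structure. Autocovariance methods (Wang et al., 2019; Han et al., 2024) need serially correlated factors. Bai and Li (2012) assume uncorrelated errors, while Zhang et al. (2022) and Zhao and Chen (2026) need to know the support of the error covariance. In related work, He et al. (2024) weight the projection by thresholded estimates of a separable covariance. Sparse covariances with unknown support are treated for vector models by Fan et al. (2013) and Bai and Liao (2016), where the benchmark is $T^{-1}$ rather than $(Tp_2)^{-1}$.

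This paper determines how much of the term $N^{-2}$ is unavoidable. We give one estimator that removes the last term of (1.1) and replaces $N^{-2}$ by a quantity adapted to the actual error covariance. For example, suppose that the rows of this covariance lie in a fixed $\ell_q$ ball. The rate is then

$$\frac1{Tp_2}+\frac{1}{N^2(T\log p_1)^{1-q}}+\frac1{N^{2/q}},\tag{1.2}$$

where the last term is absent for $q=0$. The usual summability assumption is the case $q=1$. We prove a matching lower bound when $\log p_2=O(\log p_1)$. The middle term of (1.2) is at most $\max(T^{-1},N^{-2/q})$, so it is invisible at the accuracy of a vector model. In the matrix model it can dominate.

Several ingredients come from other problems. We treat the estimation of the bias as a regression with mean-shift contamination and solve it by a Fourier method. For a Gaussian location parameter such methods are due to Jin and Cai (2007), and Kotekal and Gao (2024) established the sharp logarithmic gain. Since our errors are dependent and have only four moments, we replace the empirical characteristic function by the product used in the central limit theorem of McLeish (1974). Successive doubling of the frequency is familiar from phase estimation (Kitaev, 1995). The initial estimator combines instrumental variables (Madansky, 1964) with a least quantile criterion (Rousseeuw, 1984). Projection weights independent of the errors appear in Fan and Liao (2022). The lower bound uses moment matching, as in Lepski et al. (1999).

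We close with notation. Cells $(i,j)$ are denoted by $a$ or $b$, and $\mathrm{av}_b=N^{-1}\sum_b$. For a matrix $A$, the column vector $A_i$ is its $i$-th row, $A_{\mathcal I}$ consists of the rows listed in $\mathcal I$, and $P_A$ projects onto its column space. If $A$ has $p$ rows, $\mathrm{orth}(A)=A(A^\top A/p)^{-1/2}$, defined arbitrarily in the singular case. The imaginary unit is $\mathrm i$. All limits are taken as $\min(T,p_1,p_2)\to\infty$.

## 2 Matrix factor model and technical assumptions

### 2.1 Matrix factor model

We observe

$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,$$

where $R$ is $p_1\times k_1$, $C$ is $p_2\times k_2$, and $k_1,k_2$ are fixed and known. In vectorized form, $x_t=\Lambda f_t+e_t$, where $\Lambda=C\otimes R$ has rows $\lambda_b$. Given $\hat C$ with $\hat C^\top\hat C=p_2I$, the projected estimator uses the leading eigenvectors of

$$\tilde M_1=\frac1{Tp_1p_2^2}\sum_tX_t\hat C\hat C^\top X_t^\top .$$

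No choice of $\hat C$ removes its bias, as the following example shows. Let $R$ and $C$ be vectors of ones, let $p_1$ be even, and let the $F_t$ be independent standard normal variables. Take independent Gaussian errors with variance 1 in the upper half of the rows and 2 in the lower half. Let $D$ be the $p_1\times p_1$ diagonal matrix of these variances, and put $u=R/\sqrt{p_1}$.

The sample second moment of $x_t$ has Frobenius error $O_p(N/\sqrt T)$. Hence, if $T\gg N^2$, then for any data-dependent $\hat C$,

$$\tilde M_1=\gamma uu^\top+D/N+o_p(1/N),\qquad 0\le\gamma\le1 .$$

Let $w$ be $u$ with the sign of its upper half reversed, so that $Dw=(3w+u)/2$. The leading eigenpair $(\lambda,\tilde u)$ satisfies

$$\{\lambda-3/(2N)\}\,w^\top\tilde u=u^\top\tilde u/(2N)+o_p(1/N).$$

Since $\lambda\le1+o_p(1)$, the squared error is at least of order $N^{-2}$. The estimator below has error $O_p\{(Tp_2)^{-1}\}$ in this example.

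### 2.2 Technical assumptions

The law of $(F_t)_{t\ge1}$ and a constant $M$ are fixed. The loadings and the law of the errors may change with $(T,p_1,p_2)$.

**Assumption A** (Common factors). $\mathbb E\|f_t\|^4\le M$, $T^{-1}\sum_{t\le T}F_tF_t^\top\to_p\Sigma_1$ and $T^{-1}\sum_{t\le T}F_t^\top F_t\to_p\Sigma_2$. The limits are deterministic, with eigenvalues in $[1/M,M]$.

**Assumption B** (Factor loadings). $R^\top R=p_1I$, $C^\top C=p_2I$, and the entries of $R$ and $C$ are bounded by $M$ in absolute value.

**Assumption C** (Idiosyncratic errors). The $E_t$ are centered, mutually independent, and independent of the factors. For all $t$ and $a$, $\mathbb Ee_{t,a}^4\le M$ and

$$\sum_b|\mathbb Ee_{t,a}e_{t,b}|\le M,\tag{2.1}$$

$$\sum_{b,b'}|\mathrm{Cov}(e_{t,a}e_{t,b},\,e_{t,a}e_{t,b'})|\le MN.\tag{2.2}$$

The independence conditions are those of the original version of Yu et al. (2022). The moment conditions follow from Assumption D.1, D.2(1) and D.3(2) of their revised version. The errors need not be identically distributed, and the eigenvalues in Assumption A need not be distinct.

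Our rates depend on the errors through

$$\sigma_{ab}=\frac1T\sum_{t=1}^T|\mathbb Ee_{t,a}e_{t,b}|,\qquad \beta(u)=\max_a\mathrm{av}_b\min(\sigma_{ab},u).$$

The function $\beta$ is continuous and nondecreasing, and $\beta(u)/u$ is nonincreasing. For a small constant $c_0>0$ and $l=1,2$, define

$$\tau_l=\min\{u\ge(T\log p_l)^{-1/2}:\ \beta(u)\le c_0u\},\qquad \rho_l=\beta(\tau_l).$$

By (2.1) and continuity,

$$\rho_l\le M/N,\qquad \tau_l=(T\log p_l)^{-1/2}\ \text{ or }\ \tau_l=\rho_l/c_0.\tag{2.3}$$

## 3 Methodology and main results

### 3.1 The corrected projection estimators

Put $\ell=\log\min(T,p_1,p_2)$, $n=\lceil T/\ell\rceil$ and $T'=T-2n$. Write $\langle\cdot\rangle$ for the average over $2n<t\le T$.

From the first $2n$ observations, Section 3.2 selects $k_1$ reference rows $\mathcal I$ and $k_2$ reference columns $\mathcal J$. It also provides estimators $\bar R$ and $\bar C$ of

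$$R^*=RR_{\mathcal I}^{-1},\qquad C^*=CC_{\mathcal J}^{-1}.$$

Set $\hat R=\mathrm{orth}(\bar R)$, $\hat C=\mathrm{orth}(\bar C)$ and $\hat\Lambda=\hat C\otimes\hat R$, with rows $\hat\lambda_b$. Let $\hat P=\hat\Lambda\hat\Lambda^\top/N$ and $Z_t=\hat R^\top X_t\hat C/N$.

The matrix $G=p_2^{-1}\langle X_t\hat CZ_t^\top\rangle$ is one power iteration for the projected covariance, started at $\hat R$. We subtract an estimate of its bias. For a fixed cell $(i,j)$, consider

$$y_{t,b}=(x_{t,ij}-\bar R_i^\top X_{t,\mathcal Ij})\,\{(I-\hat P)x_t\}_b .$$

Both factors are nearly free of the common component. Up to a second-order term, the mean of $y_{t,b}$ has the form $\gamma_b-\hat\lambda_b^\top\theta$. The vector $\theta\in\mathbb R^{k_1k_2}$ determines the contribution of $(i,j)$ to the bias, while the error covariance $\gamma_b$ is small for most $b$. To estimate $\theta$, define

$$\Phi_b(\omega)=\prod_{t>2n}\Big(1+\frac{\mathrm i\omega y_{t,b}}{T'}\Big),\qquad 
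\Psi(\vartheta;\omega)=\mathrm{av}_b\,\hat\lambda_b\,\mathrm{Im}\big\{\Phi_b(\omega)e^{\mathrm i\omega\hat\lambda_b^\top\vartheta}\big\}.$$

Let $\Pi(v)=v/\max(1,\|v\|)$.

**Algorithm 1** Bias-corrected projection

**Input:** The data, $k_1$, $k_2$, and a constant $\kappa\in(0,1]$.

**Output:** Loading matrices $\tilde R$ and $\tilde C$.

1. Obtain $\mathcal I,\mathcal J,\bar R,\bar C$ from Algorithm 2, and compute $G$.
2. If $T<N$, set all $\hat\Theta_{ij}=0$. Otherwise put $L=\lfloor\log_2(\kappa\sqrt{T\log p_1})\rfloor$ and $\omega_r=2^r$. For each $(i,j)$, start at $\vartheta_0=0$ and compute
$$\vartheta_{r+1}=\vartheta_r-\omega_r^{-1}\Pi\{\Psi(\vartheta_r;\omega_r)\},\qquad r=0,\dots,L.$$
Let $\hat\Theta_{ij}$ be the $k_1\times k_2$ matrix with vectorization $\vartheta_{L+1}$.
3. Let $\hat B$ have rows $\hat B_i=p_2^{-1}\sum_j\hat\Theta_{ij}\hat C_j$, and set $\tilde R=\mathrm{orth}(G-\hat B)$.
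4. Apply the same steps to the $X_t^\top$ to obtain $\tilde C$.

**Theorem 3.1** (Convergence rates). *There is $\kappa_0>0$, depending only on $M,k_1,k_2$, with the following property. Fix $\kappa\in(0,\kappa_0]$, and let $c_0>0$ be small enough in terms of $\kappa,M,k_1,k_2$. Under Assumptions A, B and C, there are matrices $H_l$ with $H_l^\top H_l\to_pI$ such that*

$$\frac1{p_1}\|\tilde R-RH_1\|_F^2=O_p\Big(\frac1{Tp_2}+\rho_1^2\Big),\qquad
\frac1{p_2}\|\tilde C-CH_2\|_F^2=O_p\Big(\frac1{Tp_1}+\rho_2^2\Big).$$

By (2.3), the rate is never slower than (1.1). The remaining results are stated for rows; the column versions follow by transposition.

**Corollary 3.1.** *Suppose in addition that, for a fixed $q\in[0,1]$ and some $2\le s=o(N)$,*

$$\max_a\sum_b\sigma_{ab}^q\le s,\tag{3.1}$$

*where $0^0=0$. Then $\rho_1=O(\psi)$, where*

$$\psi=\min\Big\{\frac1N,\ \frac{s}{N(T\log p_1)^{(1-q)/2}}+\Big(\frac sN\Big)^{1/q}\Big\}$$

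*and $(s/N)^{1/q}$ is read as zero for $q=0$.*

The algorithm uses neither $q$ nor $s$. For the limiting distribution we use the same condition on the oracle score as Yu et al. (2022).

**Assumption D.** For the row $i$ considered, $(Tp_2)^{-1/2}\sum_{t\le T}F_tC^\top e_{t,i\cdot}\to_d\mathcal N(0,V_i)$.

**Theorem 3.2** (Asymptotic normality). *Under the conditions of Theorem 3.1, for any deterministic index $i$,*

$$H_1^{-\top}\tilde R_i-R_i=\Sigma_1^{-1}\frac1{Tp_2}\sum_{t=1}^TF_tC^\top e_{t,i\cdot}+o_p\{(Tp_2)^{-1/2}\}+O_p(\rho_1).$$

*If Assumption D holds and $Tp_2\rho_1^2\to0$, then*

$$\sqrt{Tp_2}\,(H_1^{-\top}\tilde R_i-R_i)\to_d\mathcal N(0,\Sigma_1^{-1}V_i\Sigma_1^{-1}).$$

This is the limit for least squares with $F_t$ and $C$ known. By (2.3) and Corollary 3.1, $Tp_2\rho_1^2\to0$ in each of the following cases.

| Error covariance | Sufficient condition |
|---|---|
| Assumption C only | $T=o(p_1^2p_2)$ |
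| (3.1) with $0<q<1$ and $s=O(1)$ | $T=O\{(p_1^2p_2)^{1/q}\}$ |
| (3.1) with $q=0$ and $s=O(p_1\sqrt{p_2})$ | none |

### 3.2 The initial estimators

The initial estimators use every cell as an instrument and ignore a small fraction of the resulting moment conditions.

**Algorithm 2** Initial estimation

1. Let $R^0$ be $\sqrt{p_1}$ times the leading $k_1$ eigenvectors of $\sum_{t\le n}X_tX_t^\top$. Draw $\mathcal I$ uniformly from the ordered $k_1$-tuples with $|\det R^0_{\mathcal I}|\ge1/2$. Draw $\mathcal J$ likewise from the transposed data.
2. For $z\in\mathbb R^{k_1}$, put
$$\Delta_{ib}(z)=\frac1n\sum_{n<t\le2n}(X_{t,i\mathcal J}-z^\top X_{t,\mathcal I\mathcal J})\,x_{t,b}.$$
Let $\bar R_i$ minimize, over $\|z\|_\infty\le1/\kappa$, the $\lceil\kappa N\rceil$-th largest of the $N$ numbers $\|\Delta_{ib}(z)\|_\infty$.
3. Define $\bar C$ in the same way from the transposed data.

The criterion in Step 2 is piecewise linear on an arrangement of polynomially many hyperplanes in fixed dimension. Both algorithms therefore take polynomially many operations. Write

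$$d_i=\|\bar R_i-R_i^*\|,\qquad d^2=p_1^{-1}\|\bar R-R^*\|_F^2+p_2^{-1}\|\bar C-C^*\|_F^2 .$$

**Theorem 3.3** (Initial estimators). *Under the conditions of Theorem 3.1, there is an event $\mathcal E_0$, with probability tending to one, on which $|\det R_{\mathcal I}|\ge1/4$ and $|\det C_{\mathcal J}|\ge1/4$. Moreover,*

$$\max_i\mathbb E(d_i^2\mathbf 1_{\mathcal E_0})+\mathbb E(d^2\mathbf 1_{\mathcal E_0})=O\{\ell^2(T^{-1}+\rho_1^2)\}.$$

### 3.3 Optimality of the rates

In this subsection the $F_t$ are independent with independent standard normal entries, and $M$ is large enough in terms of $k_1,k_2$.

For $0<m\le N$ and $0<h\le1/2$, let $\mathcal G(m,h)$ be the following class. The loadings satisfy Assumption B. The $e_t$ are independent $\mathcal N(0,I+\Gamma)$ vectors, independent of the factors. The matrix $\Gamma$ is symmetric with zero diagonal, and each of its rows has at most $m$ nonzero entries and absolute sum at most $h$. These models satisfy Assumptions A–C, with (2.2) following from the Gaussian fourth-moment formula. Put $\Omega=\sqrt{T\log N}$.

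**Theorem 3.4** (Lower bound). *Let $\chi=N^{-1}\min(h,m/\Omega)$ if $m<N$, and $\chi=h/N$ if $m=N$. There is $c>0$, depending only on $k_1,k_2$, such that for all large $\min(T,p_1,p_2)$,*

$$\inf_{\check P}\ \sup_{\mathcal G(m,h)}\Pr\Big\{\|\check P-P_R\|_F^2\ge c\Big(\frac1{Tp_2}+\chi^2\Big)\Big\}\ge\frac13 .$$

*The infimum is over all estimators.*

We call a rate minimax over a class if it is such a lower bound and some estimator attains it in probability, uniformly over the class.

**Corollary 3.2.** *Let $\log p_2=O(\log p_1)$, and consider models satisfying Assumptions A–C, with loss $\|\check P-P_R\|_F^2$.*

1. *Over the class (3.1), the minimax rate is $(Tp_2)^{-1}+\psi^2$.*
2. *Let $\bar\beta$ be nondecreasing, with $\bar\beta(u)/u$ nonincreasing, $2\min(u,1)/N\le\bar\beta(u)\le M/N$, and $\Omega\bar\beta(1/\Omega)\to0$. Over the class $\beta\le\bar\beta$, the minimax rate is $(Tp_2)^{-1}+\bar\beta(1/\Omega)^2$.*

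*The estimator $P_{\tilde R}$ attains all these rates.*

For bounded $s$ and $0<q<1$ there are thus three regimes. Up to logarithms, the three terms of (1.2) dominate when $T^q\le p_1^2p_2$, when $p_1^2p_2\le T^q\le N^2$, and when $T^q\ge N^2$, respectively.

## 4 Conclusions and discussions

The bias of projected estimation can be corrected without knowing which errors are correlated. What remains is governed by the error covariances truncated at a small level, and Corollary 3.2 shows that this remainder is unavoidable.

The results have some limits. If $p_2$ grows faster than every power of $p_1$, the upper and lower bounds differ in one term, through $\log p_1$ versus $\log N$. The revised version of Yu et al. (2022) allows mixing errors, whereas the product $\Phi_b$ relies on serial independence. The admissible range of $\kappa$ depends on $M$, and we have not studied its data-driven choice or the numerical performance of the method.

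## 5 Supplementary material: proofs

Write $\tau=\tau_1$, $\rho=\rho_1$ and $\epsilon=(Tp_2)^{-1/2}$. Constants $K$ depend only on $M,k_1,k_2$. Constants $K'$, and those implicit in $O(\cdot)$, may also depend on $\kappa$ and $c_0$. Inequalities are asserted for large $\min(T,p_1,p_2)$. Taking differences of partial sums shows that the limits in Assumption A hold on each of the three time blocks.

### 5.1 Proof of Theorem 3.3

*Reference rows.* Let $W=(nN)^{-1}\sum_{t\le n}E_tE_t^\top$. By (2.1), $\|\mathbb EW\|\le M/p_1$. Each entry of $W$ has variance at most $M/(np_1^2)$, so $\|W\|=o_p(1)$. By the Cauchy–Schwarz inequality,

$$\Big\|(nN)^{-1}\sum_{t\le n}X_tX_t^\top-R\Sigma_1R^\top/p_1\Big\|=o_p(1).$$

The second matrix has an eigengap of at least $1/M$ after its $k_1$-th eigenvalue. Hence $p_1^{-1}\|R^0-RO\|_F^2=o_p(1)$ for some orthogonal $O$.

By the Cauchy–Binet formula, the average of $(\det R_{\mathcal I})^2$ over all $p_1^{k_1}$ tuples is $k_1!$. The same holds for $R^0$, so Step 1 is well defined. Since $\det R_{\mathcal I}$ is bounded, a fraction at least $1/K$ of the tuples have $|\det R_{\mathcal I}|\ge3/4$.

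By Markov's inequality and continuity of the determinant, $|\det R^0_{\mathcal I}|$ and $|\det R_{\mathcal I}|$ differ by more than $1/4$ for only a fraction $o_p(1)$ of the tuples. The selected tuple therefore has $|\det R_{\mathcal I}|\ge1/4$ with probability tending to one. The same argument applies to $\mathcal J$.

Let $\mathcal E_0$ be the event that both determinant bounds hold and that the averages of $F_tF_t^\top$ and $F_t^\top F_t$ over $n<t\le2n$ have eigenvalues in $[1/(2M),2M]$. On $\mathcal E_0$, the entries of $R_{\mathcal I}^{-1},C_{\mathcal J}^{-1},R^*,C^*$ are bounded by $K$. In particular, $R_i^*$ is feasible in Step 2 when $\kappa_0$ is small.

Condition on the factors, the first block and $\mathcal I,\mathcal J$, and work on $\mathcal E_0$. In the rest of this proof, sums over $t$ run over $n<t\le2n$.

*Decomposition.* Fix $i$. Let $S=(\{i\}\cup\mathcal I)\times\mathcal J$ and $A_b=n^{-1}\sum_tF_t(f_t^\top\lambda_b)$. For all feasible $z$,

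$$\|\Delta_{ib}(z)-(R_i^*-z)^\top R_{\mathcal I}A_bC_{\mathcal J}^\top\|_\infty\le K'\Big(\xi_b+\ell\sum_{a\in S}\sigma_{ab}\Big),\tag{5.1}$$

where

$$\xi_b=\Big\|\frac1n\sum_tf_te_{t,b}\Big\|+\sum_{a\in S}\Big|\frac1n\sum_t(e_{t,a}x_{t,b}-\mathbb Ee_{t,a}e_{t,b})\Big| .$$

By independence, $\bar\xi^2=\mathrm{av}_b\,\xi_b^2$ has conditional mean at most $K/n$.

At most $\kappa N/4$ cells have $\xi_b>2\bar\xi/\sqrt\kappa$. For each $a$, at most $N\beta(\tau)/\tau\le c_0N$ cells have $\sigma_{ab}>\tau$. Take $c_0$ so small that $|S|c_0\le\kappa/4$. Then, outside an exceptional set of at most $\kappa N/2$ cells, the right side of (5.1) is at most $v=K'(\bar\xi+\ell\tau)$.

The criterion is therefore at most $v$ at $R_i^*$, and hence at $\bar R_i$. So fewer than $\kappa N$ cells have $\|\Delta_{ib}(\bar R_i)\|_\infty>v$.

*Informative cells.* Let $S_f=n^{-1}\sum_tf_tf_t^\top$, and let $\iota_1,\dots,\iota_{k_2}$ be the coordinate vectors of $\mathbb R^{k_2}$. Since $\mathrm{av}_b\lambda_b\lambda_b^\top=I$, every unit vector $w\in\mathbb R^{k_1}$ satisfies

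$$\mathrm{av}_b\|w^\top A_b\|^2=\sum_l\|S_f(\iota_l\otimes w)\|^2\ge\frac1{k_2}\Big(\frac1n\sum_tw^\top F_tF_t^\top w\Big)^2\ge\frac1{4k_2M^2}.$$

Also $\|A_b\|\le K$. Thus at least $c_1N$ cells have $\|w^\top A_b\|\ge c_1$, where $c_1>0$ depends only on $M,k_1,k_2$.

Take $\kappa_0\le c_1/2$ and $w$ parallel to $R_{\mathcal I}^\top(R_i^*-\bar R_i)$. One of these cells is not exceptional and has $\|\Delta_{ib}(\bar R_i)\|_\infty\le v$. At that cell, (5.1) gives $d_i\le Kv$.

Finally, $n\ge T/\ell$, and $\tau\le T^{-1/2}+\rho/c_0$ by (2.3). This proves the bound for $d_i$. The same argument, with the same $\tau$, applies to the rows of $\bar C$. ∎

### 5.2 Estimation of the bias

Let $\mathbb E_*$ denote expectation given all factors, the first $2n$ observations and $\mathcal I,\mathcal J$. Let $\|\cdot\|_*$ be the corresponding $L^2$ norm. From now on we work on the event $\mathcal E_1\subset\mathcal E_0$ on which

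$$d^2\le\ell^3(T^{-1}+\rho^2),\qquad\langle\|f_t\|^2\rangle\le2k_1M,$$

and on which, if $T\ge N$,

$$\big(\|\bar R-R^*\|_F^2+\|\bar C-C^*\|_F^2\big)\big(1+\langle\|f_t\|^4\rangle\big)\le1.\tag{5.2}$$

This event is determined by the conditioning variables, and its probability tends to one by Theorem 3.3. For (5.2), note that $T\ge N$ gives $d^2\le2\ell^3/N$. The first factor is then at most $2\ell^3/\min(p_1,p_2)\to0$, and the second is $O_p(1)$.

On $\mathcal E_1$, the eigenvalues of $\bar R^\top\bar R/p_1$ and $\bar C^\top\bar C/p_2$ lie in $[1/K,K]$. The entries of $\bar R,\hat R,\hat C$ and $N\hat P$ are bounded by $K'$. When $T\ge N$, they are bounded by $K$, because of (5.2).

Define $\bar E_t=\hat R^\top E_t\hat C/N$. For a fixed cell $(i,j)$, put

$$\tilde e_t=e_{t,ij}-\bar R_i^\top E_{t,\mathcal Ij},\qquad\Theta_{ij}=\langle\mathbb E_*\tilde e_t\bar E_t\rangle,\qquad\theta=\mathrm{vec}\,\Theta_{ij}.$$

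By (2.1), $\|\theta\|\le K'/N$. Let $\nu=p_1^{1/4}/\sqrt{TN}=p_1^{-1/4}\epsilon$.

**Lemma 5.1.** *Let $T\ge N$ and $0<\omega\le\kappa\sqrt{T\log p_1}$. There is a random variable $\eta(\omega)\ge0$ with $\|\eta(\omega)\|_*\le K\nu$ such that, simultaneously for all $\|\delta\|\le1/\omega$,*

$$\|\omega^{-1}\Psi(\theta+\delta;\omega)-\delta\|\le K_1\{\omega^2\|\delta\|^3+\beta(1/\omega)+d_id\}+\eta(\omega).$$

*The constant $K_1$ depends only on $M,k_1,k_2$.*

*Proof.* We have $y_{t,b}=(g_t+\tilde e_t)\{h_t+(I-\hat P)e_t\}_b$, where

$$g_t=(R_i^*-\bar R_i)^\top R_{\mathcal I}F_tC_j,$$

$$h_t=(I-\hat P)\Lambda f_t=(I-\hat P)(C^*\otimes R^*-\bar C\otimes\bar R)(C_{\mathcal J}\otimes R_{\mathcal I})f_t .$$

Consequently,

$$|g_t|\le Kd_i\|f_t\|,\qquad|h_{t,b}|\le K\|f_t\|,\qquad\mathrm{av}_b\,h_{t,b}^2\le Kd^2\|f_t\|^2.\tag{5.3}$$

The fourth-moment bound gives $\mathbb E_*y_{t,b}^2\le K(1+d_i^2\|f_t\|^2)(1+\|f_t\|^2)$. By (5.2), the time average of this bound is at most $K$. For small $\kappa_0$, it follows that

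$$Q:=\max_b\exp\{\omega^2\langle\mathbb E_*y_{t,b}^2\rangle/T'\}\le p_1^{K\kappa^2}\le p_1^{1/8}.\tag{5.4}$$

*Step 1: the mean of $\Phi_b$.* Let $\gamma_t=\mathbb E_*\tilde e_te_t$, so that $\|\gamma_t\|_1\le K$. Put

$$\mu_{t,b}=\mathbb E_*y_{t,b}=g_th_{t,b}+\{(I-\hat P)\gamma_t\}_b .$$

Its time average is

$$\mu_b=\langle g_th_{t,b}\rangle+\langle\gamma_{t,b}\rangle-\hat\lambda_b^\top\theta.\tag{5.5}$$

By (5.2) and (5.3), $\mathrm{av}_b\langle\mu_{t,b}^2\rangle\le K(d^2+1/N)\le K\ell^3/N$.

Independence gives $\mathbb E_*\Phi_b=\prod_t(1+\mathrm i\omega\mu_{t,b}/T')$. For real $x$, we have $|1+\mathrm ix-e^{\mathrm ix}|\le x^2/2$ and $1\le|1+\mathrm ix|\le e^{x^2/2}$. Telescoping the product yields

$$\mathrm{av}_b|\mathbb E_*\Phi_b-e^{\mathrm i\omega\mu_b}|\le KQ\omega^2\ell^3/(TN).\tag{5.6}$$

*Step 2: weighted averages.* Let $w_b$ be complex numbers with $|w_b|\le1$, fixed under the conditioning. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum, over the variables, of its expected variance given all the others. We apply it to $\mathrm{av}_bw_b\Phi_b$.

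For a given $t$, put

$$W_b=w_b\prod_{t'\ne t}(1+\mathrm i\omega y_{t',b}/T'),\qquad W'=(I-\hat P)W .$$

These weights are conditionally independent of $E_t$. By (5.4), $\|W_b\|_*^2\le Q$, and by Minkowski's inequality, $\|W'_b\|_*^2\le KQ$. The part of $\mathrm{av}_bw_b\Phi_b$ that depends on $E_t$ is

$$\frac{\mathrm i\omega}{T'}(g_t+\tilde e_t)(\mathrm{av}_bW_bh_{t,b}+\mathrm{av}_bW'_be_{t,b}).$$

Expand the last two factors and bound the expected conditional variance of each term:

- The term $g_t\,\mathrm{av}_bW_bh_{t,b}$ contributes zero.
- The term $\tilde e_t\,\mathrm{av}_bW_bh_{t,b}$ contributes at most $KQd^2\|f_t\|^2$, by (5.3).
- The term $g_t\,\mathrm{av}_bW'_be_{t,b}$ contributes at most $KQ\|f_t\|^2/N$, by (2.1) and $\mathbb E_*|W'_bW'_{b'}|\le KQ$.
- The term $\tilde e_t\,\mathrm{av}_bW'_be_{t,b}$ contributes at most $KQ/N$. Here (2.2) is applied separately to each of the $k_1+1$ errors in $\tilde e_t$.

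Summing over $t$ bounds the variance by $KQ\omega^2\ell^3/(TN)$. Together with (5.4), (5.6) and $\ell\le\log p_1$, this gives

$$\|\mathrm{av}_bw_b(\Phi_b-e^{\mathrm i\omega\mu_b})\|_*\le K\omega\nu.\tag{5.7}$$

*Step 3: uniformity in $\delta$.* With the sum running over multi-indices $\alpha$, define

$$\eta(\omega)=\frac1\omega\sum_\alpha\frac1{\alpha!}\Big\|\mathrm{av}_b\,\hat\lambda_b\,\hat\lambda_b^\alpha\,e^{\mathrm i\omega\hat\lambda_b^\top\theta}(\Phi_b-e^{\mathrm i\omega\mu_b})\Big\| .$$

By (5.7), $\|\eta(\omega)\|_*\le K\nu\sum_\alpha K^{|\alpha|}/\alpha!\le K\nu$. Expand $e^{\mathrm i\omega\hat\lambda_b^\top\delta}$ in its power series and use (5.5). For every $\|\delta\|\le1/\omega$, the vector $\Psi(\theta+\delta;\omega)$ is within $\omega\eta(\omega)$ of

$$\mathrm{av}_b\,\hat\lambda_b\sin\big\{\omega\big(\hat\lambda_b^\top\delta+\langle\gamma_{t,b}\rangle+\langle g_th_{t,b}\rangle\big)\big\}.$$

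By (5.3), deleting $\langle g_th_{t,b}\rangle$ changes this by at most $K\omega d_id$. Next, $|\langle\gamma_{t,b}\rangle|\le K\sum_a\sigma_{ab}$, where $a$ runs over the cells appearing in $\tilde e_t$. Deleting $\langle\gamma_{t,b}\rangle$ therefore costs at most

$$K\,\mathrm{av}_b\min(2,\omega|\langle\gamma_{t,b}\rangle|)\le K\omega\beta(1/\omega).$$

Since $\mathrm{av}_b\hat\lambda_b\hat\lambda_b^\top=I$, what remains is within $K\omega^3\|\delta\|^3$ of $\omega\delta$. ∎

**Lemma 5.2.** *Let $T\ge N$. There are random variables $\zeta_{ij}$ with $\|\zeta_{ij}\|_*\le K\nu\log p_1$ such that, with conditional probability tending to one,*

$$\|\hat\Theta_{ij}-\Theta_{ij}\|_F\le K'(\rho+d_id+\zeta_{ij})\quad\text{for all }i,j .$$

*Proof.* Choose $c_2\in(0,1/2]$ with $K_1c_2^2\le1/4$, and require $c_0\le c_2/(12K_1)$. Put $\delta_r=\vartheta_r-\theta$ and $\eta_r=\eta(\omega_r)$. Call step $r$ *regular* if

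$$\text{(i) }\omega_r\le1/\tau,\qquad\text{(ii) }K_1\omega_rd_id\le c_2/12,\qquad\text{(iii) }\omega_r\eta_r\le c_2/12 .$$

Condition (i) implies $\omega_r\beta(1/\omega_r)\le\beta(\tau)/\tau\le c_0$.

Suppose that $\omega_r\|\delta_r\|\le c_2$. This holds for $r=0$, because $\|\theta\|\le K'/N$. If step $r$ is regular, Lemma 5.1 gives $\|\Psi(\vartheta_r;\omega_r)-\omega_r\delta_r\|\le c_2/2$. Then $\Pi$ is inactive, $\omega_{r+1}\|\delta_{r+1}\|\le c_2$, and

$$\|\delta_{r+1}\|\le\tfrac14\|\delta_r\|+K_1\{\beta(1/\omega_r)+d_id\}+\eta_r.\tag{5.8}$$

First suppose that every step is regular. Since $1/\omega_L\le2\tau/\kappa$, we have $\beta(1/\omega_r)\le2^{L-r+1}\rho/\kappa$. Also $4^{-L}\|\theta\|\le K'\nu$. Iterating (5.8) gives

$$\|\delta_{L+1}\|\le K'(\rho+d_id+\nu)+\sum_{r\le L}4^{r-L}\eta_r .$$

Otherwise, let $r$ be the first irregular step. Because of $\Pi$, the updates from step $r$ onward have total length at most $2/\omega_r$. Thus $\|\delta_{L+1}\|\le3/\omega_r$. There are three cases:

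- If (i) fails, then $\tau>1/\omega_r\ge(T\log p_1)^{-1/2}$, and (2.3) gives $1/\omega_r<\rho/c_0$.
- If (ii) fails, then $1/\omega_r\le Kd_id$.
- If (iii) fails, then $1/\omega_r\le K\eta_r$.

By Chebyshev's inequality, the conditional probability that (iii) fails for some cell at some $\omega_r\le\omega_L/p_1$ is at most

$$KN\nu^2\omega_L^2/p_1^2\le Kp_1^{-3/2}\log p_1\to0 .$$

Outside this event, the assertion holds with

$$\zeta_{ij}=\nu+\sum_{r\le L}4^{r-L}\eta_r+\sum_{r\le L:\ \omega_r>\omega_L/p_1}\eta_r .$$

The last sum has at most $1+\log_2p_1$ terms, so $\|\zeta_{ij}\|_*\le K\nu\log p_1$. ∎

### 5.3 Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

Call a matrix $D$ with $p_1$ rows *small* if both $p_1^{-1/2}\|D\|_F$ and $\|D_i\|$, for any deterministic $i$, are $o_p(\epsilon)+O_p(\rho)$.

Put $O_1=R^\top\hat R/p_1$ and $O_2=C^\top\hat C/p_2$. Since $C-\hat CO_2^\top=(I-P_{\hat C})(C^*-\bar C)C_{\mathcal J}$, and likewise for $R$,

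$$p_2^{-1}\|C-\hat CO_2^\top\|_F^2\le Kd^2,\qquad O_lO_l^\top=I+O(d^2).\tag{5.9}$$

Substituting $Z_t=O_1^\top F_tO_2+\bar E_t$ gives $G=RA_0+UO_1+V$, where

$$A_0=\langle F_tO_2Z_t^\top\rangle,\qquad U=p_2^{-1}\langle E_t\hat CO_2^\top F_t^\top\rangle,\qquad V=p_2^{-1}\langle E_t\hat C\bar E_t^\top\rangle .$$

By (2.1), $\|\mathrm{Cov}(e_t)\|\le M$, so $\mathbb E_*\|\bar E_t\|_F^2\le K/N$. Hence $A_0=\Sigma_1O_1+o_p(1)$.

Let $B=\mathbb E_*V$. We have $V_i=p_2^{-1}\sum_j\langle e_{t,ij}\bar E_t\rangle\hat C_j$. Conditions (2.1) and (2.2) therefore give

$$\|B_i\|\le K'/N,\qquad\mathbb E_*\|V_i-B_i\|^2\le K'/(TN).\tag{5.10}$$

With $A=A_0+R_{\mathcal I}^{-1}B_{\mathcal I}$, we obtain the identity

$$G-\hat B=RA+UO_1+(V-B)+(\bar R-R^*)B_{\mathcal I}+(B-\bar RB_{\mathcal I}-\hat B).\tag{5.11}$$

The third and fourth terms are small by (5.10) and Theorem 3.3. The $i$-th row of the last term is

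$$p_2^{-1}\sum_j(\Theta_{ij}-\hat\Theta_{ij})\hat C_j .$$

If $T<N$, this is $O(1/N)=o(\epsilon)$, uniformly in $i$. If $T\ge N$, apply Lemma 5.2. We have $\nu\log p_1=o(\epsilon)$. By Theorem 3.3, both $d^2$ and $d_id$ are $O_p\{\ell^2(T^{-1}+\rho^2)\}$. Moreover, $\ell^2/T\le\ell^2/\sqrt{TN}=o(\epsilon)$ and $\ell^2\rho\to0$. So the last term of (5.11) is small in both cases.

Let $U^0=(Tp_2)^{-1}\sum_{t\le T}E_tCF_t^\top$. Its rows have second moments $O(\epsilon^2)$. By (5.9), replacing $\hat CO_2^\top$ by $C$ in $U$ changes each row by a vector with conditional second moment $O(d^2\epsilon^2)$. Replacing $\langle\cdot\rangle$ by the full time average then changes each row by a vector with second moment $O(\epsilon^2n/T)$. Thus $U-U^0$ is small.

Write $\tilde R=(G-\hat B)S$, where $S$ is the normalizing matrix, and put $H_1=AS$. Since $O_1A^{-1}\to_p\Sigma_1^{-1}$, identity (5.11) gives

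$$\tilde RH_1^{-1}=R+U^0\Sigma_1^{-1}+D$$

with $D$ small. The normalization $\tilde R^\top\tilde R=p_1I$ then forces $H_1^\top H_1\to_pI$. Taking the Frobenius norm proves Theorem 3.1, and taking row $i$ proves Theorem 3.2. The assumptions are invariant under transposition, so the result for $\tilde C$ follows.

Under (3.1), $\beta(u)\le su^{1-q}/N$. If $q=0$, then $\tau=(T\log p_1)^{-1/2}$, because $s=o(N)$. If $q>0$, then

$$\tau\le\max\big\{(T\log p_1)^{-1/2},\ (s/(c_0N))^{1/q}\big\}.$$

Substituting in $\rho\le\min(M,s\tau^{1-q})/N$ proves Corollary 3.1. ∎

### 5.4 Proof of Theorem 3.4

**Lemma 5.3.** *Let $g\ge1$ be an integer and $0<\alpha\le v/g$. There are probability measures $\pi_\pm$ on $[-v,v]$ with the same first $g$ moments such that, for an absolute constant $K$,*

$$\pi_\pm\{x\ne\pm\alpha\}\le K\alpha g/v,\qquad\int|x\mp\alpha|\,d\pi_\pm\le K\alpha .$$

*Proof.* Put $\phi_l=(2l-1)\pi/(4g)$ for $1-2g\le l\le2g$. The interpolation formula of M. Riesz (Zygmund, 1959, Chapter X) states that every trigonometric polynomial $Y$ of degree at most $2g$ satisfies

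$$Y'(0)=\frac1{8g}\sum_l\frac{(-1)^{l+1}Y(\phi_l)}{\sin^2(\phi_l/2)} .$$

Apply it to $Y(x)=S(\phi+x)\{\sin(gx/2)/(g\sin(x/2))\}^2$, where $S$ has degree at most $g$. The second factor is even and equals one at zero. We obtain

$$S'(\phi)=\sum_lw_lS(\phi+\phi_l),\qquad|w_l|\le\frac{32g}{(2l-1)^4},$$

with weights that depend only on $g$. Hence $\sum|w_l|\le Kg$ and $\sum|w_l\phi_l|\le K$. Taking $S=1$ gives $\sum w_l=0$.

Let $\phi_*=\arcsin(\alpha/v)$. Let $\mu_\pm$ be the sum over $l$ of the images of Lebesgue measure on $[-\phi_*,\phi_*]$ under $\phi\mapsto v\sin(\phi+\phi_l)$, weighted by $\max(\pm w_l,0)$. For a polynomial $P$ of degree at most $g$, integrate the formula above with $S(\phi)=P(v\sin\phi)$. This gives

$$P(\alpha)-P(-\alpha)=\int P\,d\mu_+-\int P\,d\mu_- .$$

The measures $\mu_\pm$ have a common mass $\varkappa\le K\alpha g/v\le K$. Also

$$\int|x|\,d\mu_\pm\le2\phi_*v\sum_l|w_l|(\phi_*+|\phi_l|)\le K\alpha .$$

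The measures $\pi_\pm=(\delta_{\pm\alpha}+\mu_\mp)/(1+\varkappa)$, where $\delta_x$ is the point mass at $x$, have the required properties. ∎

We now prove the theorem. Choose $k_1+1$ disjoint blocks of $n_1=\lfloor p_1/(k_1+1)\rfloor$ rows. Let $u_0,\dots,u_{k_1}$ be their indicators, scaled to have squared norm $p_1$. Build $C$ in the same way from $k_2$ blocks of $n_2=\lfloor p_2/k_2\rfloor$ columns. For a sign vector $\xi$ on the block of $u_0$ and $0<\delta\le1/2$, put

$$R^\xi=\big(\sqrt{1-\delta^2}\,u_1+\delta\,\xi\circ u_0,\ u_2,\dots,u_{k_1}\big),$$

where $\circ$ is the entrywise product. These loadings satisfy Assumption B. Below, $c$ is a small positive constant.

*Case 1: $\chi\le\epsilon$.* Take $\Gamma=0$ and $\delta=c\epsilon$. By the Varshamov–Gilbert bound, there are at least $2^{n_1/8}$ sign vectors with pairwise Hamming distance at least $n_1/8$. The corresponding projections have pairwise squared Frobenius distance at least $\delta^2/2$.

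Even if the factors are revealed, the pairwise Kullback–Leibler divergences are at most

$$\tfrac12Tp_2k_2\|R^\xi-R^{\xi'}\|_F^2\le2k_2c^2p_1 .$$

By Fano's inequality, any procedure for identifying $\xi$ has maximal error probability at least $1-(2k_2c^2p_1+\log2)/\log(2^{n_1/8})$. This exceeds $1/2$ for small $c$, which proves the bound.

In the remaining cases $\chi>\epsilon$. Let $R^\pm$ correspond to the two constant sign vectors, so that $\|P_{R^+}-P_{R^-}\|_F\ge2\delta$. The common components have covariances

$$CC^\top\otimes R^\pm R^{\pm\top}=V_*\pm\alpha\sum_eA_e,\qquad\alpha=\frac{N\delta\sqrt{1-\delta^2}}{n_1n_2}\asymp\delta .$$

Here $V_*\succeq0$ is the average of the two covariances. The sum is over the edges $e$ of a graph on the cells without loops, and $A_e$ is the adjacency matrix of the single edge $e$. Choose $\delta$ so that $\alpha=c\chi$.

*Case 2: $m=N$.* The choices $\Gamma=\mp\alpha\sum_eA_e$ belong to the class and give the same law for the data. The bound follows.

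*Case 3: $m<N$.* Put $v=\sqrt{\log N/T}$ and $g=\lceil19\log_2N\rceil$, so that $g/v\asymp\Omega$. From $\chi>\epsilon$ we get

$$m\ge\sqrt N,\qquad h/v\ge\sqrt{N/\log N},\qquad v\to0.\tag{5.12}$$

Also $\alpha g/v\le Kcm/N\le1$, so Lemma 5.3 applies.

Under hypothesis $\pm$, take $R=R^\pm$, draw independent $D_e\sim\pi_\pm$, and set $\Gamma=\sum_e(D_e\mp\alpha)A_e$. Under either hypothesis, the covariance of $x_t$ is

$$V(D)=I+V_*+\sum_eD_eA_e .$$

In each row of $\Gamma$, the expected number of nonzero entries is at most $Kcm$, and the expected absolute sum is at most $Kch$. The expected absolute row sums of $\sum_eD_eA_e$ are also at most $Kch$, even if some edges use $\pi_+$ and the others use $\pi_-$.

By Chernoff's bound, a sum of independent variables in $[0,u]$ with mean at most $x/4$ exceeds $x$ with probability at most $e^{-x/(2u)}$. Combine this with (5.12) and a union bound over rows. Each prior gives probability $1-o(1)$ to $\mathcal G(m,h)$. For any assignment of $\pi_\pm$ to the edges, all absolute row sums of $\sum_eD_eA_e$ are at most $1/2$ with probability at least $1-N^{-3}$.

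Fix a test $\varphi$ with values in $[0,1]$. Let $J(D)$ be its expectation under $T$ independent $\mathcal N(0,V(D))$ vectors, and put $J(D)=0$ if $V(D)$ is not positive definite. We replace $\pi_+$ by $\pi_-$ one edge at a time.

At edge $e$, condition on the other coordinates. Except with probability $N^{-3}$, the covariance is $V_0+zA_e$ with $V_0\succeq I/2$ and $z=D_e$. A linear change of variables that does not depend on $z$ turns it into

$$\mathrm{diag}(1+z\alpha_1,\,1+z\alpha_2,\,1,\dots,1),\qquad|\alpha_1|,|\alpha_2|\le2 .$$

For complex $w$ with $|w|\le1/4$,

$$\int_{\mathbb R}\Big|\frac{e^{-x^2/\{2(1+w)\}}}{\sqrt{2\pi(1+w)}}\Big|\,dx=\Big\{\frac{|1+w|}{\mathrm{Re}(1+w)}\Big\}^{1/2}\le e^{|w|^2/2}.$$

Thus $J$, as a function of $z$, extends holomorphically to $|z|<1/8$, with $|J|\le e^{4T|z|^2}$. On the circle $|z|=2v$ this bound equals $N^{16}$. By Cauchy's estimates, $J$ differs on $[-v,v]$ from its Taylor polynomial of degree $g$ by at most $N^{16}2^{-g}\le N^{-3}$.

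The priors have the same first $g$ moments, so one replacement changes the mean of $J$ by at most $3N^{-3}$. There are at most $N^2$ edges. Every test therefore has prior-averaged error probabilities that sum to at least $1-o(1)$.

Apply this to the test that selects whichever of $P_{R^\pm}$ is closer to $\check P$. For some member of $\mathcal G(m,h)$, the estimator has $\|\check P-P_R\|_F\ge\delta$ with probability at least $1/2-o(1)$. ∎

### 5.5 Proof of Corollary 3.2

Theorem 3.1 holds along every sequence of models, so its bound is uniform over each class. Also $\|P_{\tilde R}-P_R\|_F^2\le2p_1^{-1}\|\tilde R-RH_1\|_F^2$, and $\log N\asymp\log p_1$.

*Part 1.* The upper bound is Corollary 3.1. By Hölder's inequality, the models in $\mathcal G(m,h)$ satisfy $\sum_b\sigma_{ab}^q\le1+m^{1-q}h^q$.

If $s\Omega^q<2N$, take $m=s\Omega^q/2$ and $h=\min(1/2,m/\Omega)$. In this case $(s/N)^{1/q}=O(s\Omega^{q-1}/N)$.

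Otherwise $q>0$, and we take $m=N$ and $h=\min\{1/2,N(s/(2N))^{1/q}\}$. In this case $s\Omega^{q-1}/N\le(s/N)^{1/q}$.

Both choices satisfy (3.1) and give $\chi\asymp\psi$. Theorem 3.4 yields the lower bound.

*Part 2.* Since $\Omega\bar\beta(1/\Omega)\to0$, we have $\tau=(T\log p_1)^{-1/2}$ and $\rho=O\{\bar\beta(1/\Omega)\}$. This gives the upper bound.

For the lower bound, take $h=N\bar\beta(1/\Omega)/(2M)$ and $m=h\Omega<N$. Every model in $\mathcal G(m,h)$ satisfies

$$\beta(u)\le\frac{\min(1,u)}N+\frac{\bar\beta(1/\Omega)}{2M}\min(1,\Omega u)\le\bar\beta(u).$$

Theorem 3.4 applies with $\chi=\bar\beta(1/\Omega)/(2M)$. ∎
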